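\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Funding Games with Quotas:\\ Myopic Price of Anarchy $1+O(\log^2k/k^2)$ in $k$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Funding Game of Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca, a supplier divides $m$ identical items, without payments, among $n$ agents with concave valuations. In each round an agent names a quantity and a verifiable lower bound on its value for that quantity. Their $k$-round mechanism has Price of Anarchy $1+1/k$ when the agents myopically play a pure Nash equilibrium of each round.

We improve this to $1+O(\log^2k/k^2)$, uniformly in $n$ and $m$. Like theirs, our mechanism is deterministic, fixes its bundles in advance, and decides each round from that round's requests alone. It uses \emph{quota rules}, under which a request may exceed the current bundle and is only partly funded. No fixed schedule of quota rules beats $1+\Omega(1/k^2)$. For a single round, a quota rule has pure Price of Anarchy $4/3$, which is optimal among deterministic mechanisms that always have a pure equilibrium. Finally, a supplier that may remember requests, carry items over, and read labels from the digits of reported values achieves myopic Price of Anarchy $1+\varepsilon$ in two rounds.
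\end{abstract}

\section{Introduction}

A supplier that cannot charge for a scarce resource may still be able to check what the applicants say about it. Bar-Noy et al.~\cite{BGJKR} modeled this situation as the Funding Game. Each agent asks for some number of identical items and reports a value for them, which it may understate but cannot overstate. Their highest ratio greedy (HRG) mechanism serves the requests in order of value per item. For valuations with diminishing marginal returns, its Price of Anarchy ($PoA$) is $2$.

Their main theorem concerns repetition. If HRG is run on $k$ successive bundles with sizes proportional to $1,2,\dots,k$, and the agents play each round myopically, then the $PoA$ is $1+1/k$. They also show that no other partition improves their bound. A welfare loss of $\varepsilon$ thus costs about $1/\varepsilon$ requests per agent. In this paper we change the rule used within a round, and show that $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ requests are enough.

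\subsection{Motivation}

HRG loses welfare because requests can be padded. An applicant with one excellent small project can add worthless items to its proposal until the ratio falls to the funding threshold, and HRG pays for all of them.

Funding agencies have a familiar response, which is to cut every budget. With diminishing returns, a cut removes the padding first. It also removes useful items, but the applicant can ask for those again in the next round. An award that is too small can be repaired, whereas an award that is too large cannot. Our mechanisms exploit this asymmetry.

\subsection{Related work}

We group earlier work by what the mechanism can verify and by how much the agents reveal.

\paragraph{No verification, partial revelation.}
Blumrosen, Nisan and Segal~\cite{BNS} quantify the cost of short bids in auctions. Johari and Tsitsiklis~\cite{JT} show that proportional allocation, with payments and concave valuations, attains $3/4$ of the optimal welfare. Our single-round bound has the same constant, in a game without payments.

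\paragraph{No verification, full revelation.}
Approximate mechanism design without money was put forward by Procaccia and Tennenholtz~\cite{PT}. Cole, Gkatzelis and Goel~\cite{CGG} obtain truthfulness by giving each agent only a fraction of its fair share and discarding the rest. Our quota rules also grant fractions, but discard nothing.

\paragraph{Partial verification, full revelation.}
Mechanisms with verification go back to Nisan and Ronen~\cite{NR}. Fotakis, Krysta and Ventre~\cite{FKV} study combinatorial auctions without money in which overbidding is detectable. In the strategic knapsack problems of \cite{FJ,CKK}, agents own the objects to be packed and may hide them. Kartik and Tercieux~\cite{KT} and Ben-Porath and Lipman~\cite{BL} extend Maskin's theory of Nash implementation~\cite{Mas} to agents with hard evidence. Section~\ref{sec:memory} borrows its pattern of consensus, challenge and integer game from this theory.

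\paragraph{Partial verification, partial revelation.}
This is the setting of \cite{BGJKR}, from which we take the model, the myopic solution concept, the ranking by ratio, and the idea of starting with small bundles. We know of no later improvement of the bounds $2$ and $1+1/k$.

\subsection{Contributions}

All our results assume concave valuations and concern pure equilibria, played myopically when there are several rounds.

Our main result is a fixed schedule of at most $k$ quota rules with $PoA$ $1+O(\log^2k/k^2)$ for all $n$ and $m$ (Theorem~\ref{thm:main}). Each agent still sends one size-value pair per round, although the size may exceed that round's bundle. The constants are large, so the gain over $1+1/k$ is asymptotic. The exponent $2$ is optimal for fixed schedules of quota rules (Theorem~\ref{thm:lower}).

Bar-Noy et al.\ ask whether a single-round mechanism can have $PoA$ below $2$. We give a quota rule with pure $PoA$ $4/3$, and show that no deterministic mechanism that always has a pure equilibrium achieves a smaller constant (Theorem~\ref{thm:single}).

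Lastly, we show that a supplier that may remember requests and carry items over achieves $PoA$ $1+\varepsilon$ in two rounds (Theorem~\ref{thm:memory}). That mechanism reads short labels from the digits of the reported values and relies heavily on myopia. It marks the limit of the solution concept and is not meant for practical use.

\section{Preliminaries}

There are $m$ items and agents $1,\dots,n$. Agent $i$ has a nondecreasing concave valuation $v_i:\{0,\dots,m\}\to\mathbb{R}_{\ge0}$ with $v_i(0)=0$. We set $v_i(x)=v_i(m)$ for $x>m$. The social welfare $sw$ of an allocation is the sum of the agents' values, and $OPT$ is its maximum.

Items are awarded irrevocably in rounds. If agent $i$ holds $\alpha$ items before round $t$, its valuation in that round is $v_i^t(x)=v_i(\alpha+x)-v_i(\alpha)$. Its \emph{request} is a pair $(x,\tilde v)$ with $x\in\{0,\dots,m\}$ and $0\le\tilde v\le v_i^t(x)$. Note that $x$ is not limited by the number of items awarded in the round. A \emph{rule} maps the requests to awards $y_1,\dots,y_n$, and the payoff of agent $i$ in the round is $v_i^t(y_i)$. The agent is \emph{sated} after the round if $v_i^t(y_i+1)=v_i^t(y_i)$, in which case all further items are worthless to it.

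Following \cite{BGJKR}, a \emph{myopic equilibrium} is a play in which the requests of every round form a pure Nash equilibrium of that round. The $PoA$ is the supremum of $OPT/sw$ over valuations and myopic equilibria.

\begin{definition}
A \emph{quota} is a nondecreasing function $q$ on the positive integers, with integer values, such that $q(1)=1$ and $q(y)\ge y$. The \emph{quota rule} with bundle size $b\ge1$ assigns to a request $(x,\tilde v)$ the scores
\[
\frac{\tilde v}{\max\{x,q(y)\}},\qquad y=1,\dots,b .
\]
Each of the $b$ highest scores wins one item for its agent. Ties go to the lower agent index, and then to the lower $y$. A \emph{schedule} is a sequence of quota rules, fixed in advance, whose bundle sizes sum to $m$.
\end{definition}

Informally, an agent must justify $q(y)$ items in order to receive $y$. The case $q(y)=y$ is essentially HRG.

\section{Single-round games}

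We begin with the equilibria of a quota rule. Let $\rho_i(y)=v_i(q(y))/q(y)$, which is nonincreasing in $y$. By concavity, the $y$th score of agent $i$ is at most $\rho_i(y)$. The agent attains this bound by requesting $\min\{q(y),m\}$ items at their true value. The \emph{canonical allocation} awards the items to the $b$ highest numbers $\rho_i(y)$, with ties broken as above.

\begin{lemma}\label{lem:eq}
The canonical allocation is the outcome of a Nash equilibrium. In every Nash equilibrium, the \emph{threshold} $p=\min\{\rho_i(y_i):y_i\ge1\}$ satisfies $\rho_j(y_j+1)\le p$ for each agent $j$ that is not sated.
\end{lemma}
\begin{proof}
Let $y^*$ be canonical. If $y_i^*\ge1$ and agent $i$ makes its $y_i^*$th score equal to $\rho_i(y_i^*)$, then this score is among the highest $b$ whatever the others request. So each agent can guarantee itself $y_i^*$ items. When all do so, nobody can obtain more, since $\sum_iy_i^*=b$.

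Now take any equilibrium, and let $i$ attain the minimum that defines $p$. Suppose that $j$ is not sated and $\rho_j(y_j+1)>p$. Then $j\ne i$, so $y_j+1\le b$. Let $j$ deviate so that its $(y_j+1)$st score is $\rho_j(y_j+1)$. The $y_i$th score of $i$ was a winning score and is at most $p$. Hence the agents other than $j$ have at most $b-y_j-1$ scores above $p$. Agent $j$ now wins at least $y_j+1$ items, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:single}
The quota rule with $b=m$ and $q(y)=\max\{1,4(y-1)\}$ has pure $PoA$ at most $4/3$. Every deterministic single-round mechanism for two agents that always has a pure Nash equilibrium has pure $PoA$ at least $\frac43-\frac{2}{3m}$.
\end{theorem}
\begin{proof}
Fix an equilibrium with threshold $p$, and an agent with valuation $v$ and award $y$. We claim that for every $o\in\{0,\dots,m\}$,
\begin{equation}\label{eq:single}
v(y)-py\ \ge\ \tfrac34v(o)-po .
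\end{equation}
The awards sum to $m$, so adding these inequalities at an optimal allocation gives $sw\ge\frac34OPT$. Since $q(y)\ge y$, the left side of (\ref{eq:single}) is nonnegative. This settles $o=0$, and $o=y$ is immediate.

Let $1\le o<y$ and put $Q=4(y-1)\ge y$. If $v(o)\ge pQ$, then $v(y)-\frac34v(o)\ge pQ/4\ge p(y-o)$. Otherwise the concave function $\varphi(x)=v(x)-px$ satisfies $\varphi(Q)\ge0$ and $\varphi(o)\le v(o)(Q-o)/Q$. Therefore
\[
\varphi(y)\ge\varphi(o)-\frac{y-o}{Q-o}\,\varphi(o)\ge\varphi(o)-\frac{y-o}{Q}\,v(o)\ge\varphi(o)-\tfrac14v(o).
\]

Let $o>y$. If the agent is sated, then $v(o)=v(y)$ and (\ref{eq:single}) holds. Otherwise $\rho(y+1)\le p$ by Lemma~\ref{lem:eq}. If $o\ge q(y+1)$, this gives $v(o)\le po$, and the right side of (\ref{eq:single}) is nonpositive. In the remaining case, $1\le y<o<4y$ and $v(o)\le v(4y)\le4py$. Then
\[
v(y)+p(o-y)\ge v(o)\Big(\frac yo+\frac{o}{4y}-\frac14\Big)\ge\tfrac34v(o).
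\]

For the lower bound, take an equilibrium for $v_1(x)=v_2(x)=x$, and assume by symmetry that $y_1\ge y_2$. If $y_1=0$, the $PoA$ is infinite. Otherwise replace $v_1$ by the valuation that equals $m$ at every $x\ge1$. The same requests are still valid, agent $1$ has its largest possible payoff, and nothing has changed for agent $2$. So they still form an equilibrium. Its welfare is at most $3m/2$, while $OPT=2m-1$. \qed
\end{proof}

\section{Multiple-round games}

A round has \emph{multiplier} $D$, a positive integer, if its quota is $q(y)=D(y-1)+1$. Such a round funds about a $1/D$ fraction of a winning request, rounded up. Throughout this section we fix a schedule of such rounds and a myopic equilibrium. Round $t$ has multiplier $D_t$, bundle size $b_t$ and threshold $p_t$, and $R_t$ items remain after it. We put $R_0=m$.

The $j$th \emph{unit} of agent $i$ has \emph{worth} $v_i(j)-v_i(j-1)$, for every $j\ge1$. It is \emph{open} until the agent holds $j$ items, at which point it is \emph{served}. Let $\sigma(r)$ be the $r$th largest worth among all units, so that $OPT=\sum_{r\le m}\sigma(r)$. For $\theta\ge0$, let $S(\theta)$ be the sum of $(a-\theta)_+$ over the worths $a$ of the currently open units. This quantity never increases over time.

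Consider a round with parameters $D,b,p$ and an agent whose award is $y$. Lemma~\ref{lem:eq} gives the following facts about the units that are open when the round starts.
\begin{description}
\item[(F1)] If $y\ge1$, the agent's first $D(y-1)+1$ open units have average worth at least $p$. Hence so do the units served to it.
\item[(F2)] If its first $Dy+1$ open units have average worth above $p$, then it has at most $y$ open units of positive worth.
\item[(F3)] For $\theta\ge p$, the round multiplies $S(\theta)$ by at most $1-1/D$. It leaves at most $(D-1)b$ open units of worth above $p$.
\end{description}
To see (F3), note that by (F2) an agent with $u$ open units above a level $\theta'\ge p$ has $u\le Dy$. So at least $u/D$ of them are served and at most $(D-1)y$ remain. Summing over the agents gives the second claim, and integrating over $\theta'\ge\theta$ gives the first.

Let $\lambda_t$ be the $(R_t+1)$st largest worth among the units open after round $t$. The \emph{loss} $L_t$ is the sum of $(\lambda_t-a)_+$ over the worths $a$ of the units served in round $t$. The round is \emph{safe} if $p_t\ge\lambda_t$.

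\begin{lemma}\label{lem:loss}
The sequence $\lambda_t$ is nondecreasing, and $OPT-sw\le\sum_tL_t$. A round with $(D_t-1)b_t\le R_t$ is safe. A round with $b_t=1$ is safe and has zero loss.
\end{lemma}
\begin{proof}
Round $t$ removes $b_t$ open units and $R_t=R_{t-1}-b_t$, so $\lambda_t\ge\lambda_{t-1}$.

Let $U_t$ be the welfare after round $t$ plus the total worth of the best $R_t$ open units. Then $U_0=OPT$, and $U_t=sw$ after the last round. At any time, the best $R$ open units have total worth at most $\lambda R+S(\lambda)$ for every $\lambda\ge0$, with equality when $\lambda$ is the $(R+1)$st largest open worth. Applying this with $\lambda=\lambda_t$ before and after round $t$, we get
\[
U_{t-1}-U_t\le\sum_{a\text{ served in round }t}\big(\lambda_t+(a-\lambda_t)_+-a\big)=L_t .
\]

The second claim follows from (F3). If $b_t=1$, then by Lemma~\ref{lem:eq} the served unit has worth $p_t$ and no open unit is worth more. \qed
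\end{proof}

The next lemma is the key step. It bounds the loss of a whole sequence of rounds, independently of its length.

\begin{lemma}\label{lem:phase}
Consider consecutive safe rounds with a common multiplier $D$ and bundle sizes at most $b$. If every unit open at their start has worth at most $\Delta$, their total loss is at most $2b\Delta/D$.
\end{lemma}
\begin{proof}
Say that an agent \emph{overshoots} in round $t$ if it is served a unit of worth below $\lambda_t$. In any later round $t'$ of the sequence, its open units are worth less than $\lambda_t\le\lambda_{t'}\le p_{t'}$, so it receives nothing by (F1). Thus each agent overshoots at most once.

\medskip\noindent\textbf{The loss of one agent.}
Let agent $i$ overshoot in round $t=t_i$ with award $y$, and put $d_i=p_t-\lambda_t\ge0$. Let $a_1\ge a_2\ge\cdots$ be the worths of its units open at the start of that round, and define
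\[
\psi(z)=\sum_{j\le z}(a_j-\lambda_t),\qquad x=D(y-1)+1,\qquad u=\#\{j:a_j\ge\lambda_t\}.
\]
The function $\psi$ is concave. By (F1), we have $1\le u\le y-1$ and $\psi(x)\ge d_ix\ge d_iDu$. The agent contributes $\ell_i=\psi(u)-\psi(y)$ to the loss. Since $x-u-D(y-u)=(D-1)(u-1)\ge0$, concavity gives
\[
D\ell_i\le\psi(u)-\psi(x)\le\sum_{j\le u}(a_j-\lambda_t-Dd_i).
\]
For $\kappa\ge0$ let $w_i(\kappa)=\#\{j:a_j>\lambda_t+D\kappa\}$, which vanishes for $\kappa\ge\Delta/D$. Then
\begin{equation}\label{eq:layer}
\ell_i\le\int_{d_i}^{\infty}w_i(\kappa)\,d\kappa .
\end{equation}

\noindent\textbf{Charging each level to one round.}
Fix $\kappa>0$ and let $I$ be the set of overshooting agents with $d_i\le\kappa$. We claim that $\sum_{i\in I}w_i(\kappa)\le2b$. Together with (\ref{eq:layer}), integration over $0<\kappa<\Delta/D$ then proves the lemma.

Assume $I\ne\emptyset$ and let $s=\min_{i\in I}t_i$, so that $p_s\le\lambda_s+\kappa$. It is enough to show that each $i\in I$ is awarded at least $w/2$ items in round $s$, where $w=w_i(\kappa)$. Suppose instead that its award is $y'\le(w-1)/2$, and put $z=Dy'+1$. Then $w\ge1$ and $2z\le Dw+1$.

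We show that $\psi(z)>\kappa z$, in the above notation for agent $i$. This is clear if $z\le w$. Otherwise, $w\le u\le y-1$ gives $Dw+1\le x$, and hence $\psi(Dw+1)\ge0$. Since $\psi(w)>D\kappa w$, concavity yields
\[
\psi(z)\ge\frac{Dw+1-z}{Dw+1-w}\,\psi(w)\ge\frac{z}{Dw}\,\psi(w)>\kappa z .
\]

So the average of $a_1,\dots,a_z$ exceeds $\lambda_{t_i}+\kappa\ge\lambda_s+\kappa\ge p_s$. At the start of round $s\le t_i$, the agent's $j$th open unit is worth at least $a_j$. By (F2), it then has at most $y'$ open units of positive worth. But it has at least $w>y'$ of them, a contradiction. \qed
\end{proof}

To use Lemma~\ref{lem:phase}, we must make $\Delta$ fall as the bundles grow. A large multiplier removes the best units only gradually. A multiplier of $1$ removes them at once, but is affordable only with a small bundle. We therefore shrink both parameters together.

\begin{definition}
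Let $K=2^J$ with $J\ge1$ an integer, and let $M>0$. An \emph{$M$-sweep} consists of phases $j=0,\dots,J$. Phase $j$ has $4D^{(j)}$ rounds, each with multiplier $D^{(j)}=K/2^j$ and bundle size $b^{(j)}=\lceil M/(4^jK)\rceil$.
\end{definition}

A sweep has $8K-4$ rounds and awards at most $\frac{32}{7}M+8K-4$ items.

\begin{lemma}\label{lem:sweep}
Suppose that every unit open before an $M$-sweep has worth at most $\Delta$, and that at least $2M$ items remain after it. Then its loss is at most $8M\Delta/K^2$, and every unit open after it has worth at most $\sigma(\lceil M/8\rceil)+\Delta/4$.
\end{lemma}
\begin{proof}
A phase with $b^{(j)}=1$ has no loss. In any other phase, $b^{(j)}\le2M/(4^jK)$ and hence $D^{(j)}b^{(j)}\le2M$. Its rounds are safe by Lemma~\ref{lem:loss}, so it loses at most $4M\Delta/(2^jK^2)$ by Lemma~\ref{lem:phase}. Summing over $j$ gives the first claim.

For the second claim we may assume $\Delta>0$. Define
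\[
\theta_0=\sigma(\lceil M/8\rceil),\qquad\delta_j=\Delta/2^{j+3},\qquad\theta_{j+1}=\theta_j+\delta_j .
\]
We prove by induction that $S(\theta_j)\le\delta_jM/8^j$ at the start of phase $j$. This holds for $j=0$, because fewer than $M/8$ units are worth more than $\theta_0$.

By (F1), a round of phase $j$ with threshold above $\theta_{j+1}$ lowers $S(\theta_j)$ by at least $\delta_jb^{(j)}$. Since $D^{(j)}b^{(j)}\ge M/8^j$, there are at most $D^{(j)}$ such rounds. In at least $3D^{(j)}$ rounds, therefore, (F3) applies at level $\theta_{j+1}$. As $e^{-3}<1/16$, at the end of the phase we have
\[
S(\theta_{j+1})\le\Big(1-\frac1{D^{(j)}}\Big)^{3D^{(j)}}\frac{\delta_jM}{8^j}\le\frac{\delta_{j+1}M}{8^{j+1}} .
\]
In the last phase $D^{(J)}=1$, so the middle expression is zero. Hence no open unit is worth more than $\theta_{J+1}\le\theta_0+\Delta/4$. \qed
\end{proof}

\section{Evaluating the PoA}

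We first assemble a schedule and bound its $PoA$. We then show that no schedule achieves a better exponent.

\begin{theorem}\label{thm:main}
Let $K=2^J$ with $J\ge1$ an integer. For every $m$ there is a schedule of at most $112KJ$ rounds such that, for all $n$ and all concave valuations, a myopic equilibrium exists and every myopic equilibrium satisfies
\[
sw\ge\Big(1-\frac{2113}{K^2}\Big)OPT .
\]
Consequently, at most $k$ rounds suffice for a $PoA$ of $1+O(\log^2k/k^2)$.
\end{theorem}
\begin{proof}
Existence follows from Lemma~\ref{lem:eq}. If $m\le112KJ$, award one item per round, which is optimal by Lemma~\ref{lem:loss}. Otherwise let $M_h=2^hm/(32K^2)$ and use the following stages, stopping when no items remain.
\begin{enumerate}
\item One round with multiplier $1$ and bundle size $\lceil M_0\rceil$.
\item An $M_h$-sweep for each $h=0,1,\dots,2J$.
\item $4KJ$ rounds with multiplier $K$ and bundle sizes $b_t=\max\{1,\lfloor R_{t-1}/K\rfloor\}$.
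\item One round with multiplier $1$ for all remaining items.
\end{enumerate}
The schedule depends only on $m$ and $K$. Stages 1 and 2 have at most $24KJ$ rounds, so there are at most $29KJ$ rounds in all. These two stages award at most
\[
M_0+\tfrac{32}{7}\Big(\frac m{16}-M_0\Big)+24KJ\le\frac{2m}7+\frac{3m}{14}=\frac m2
\]
items. Since $M_h\le m/32$ for $h\le2J$, Lemma~\ref{lem:sweep} applies to every sweep.

\medskip\noindent\textbf{Stage 1.}
If $b_1=1$, there is no loss. Otherwise $b_1\le2M_0$ and $\lambda_1\le\sigma(R_1+1)\le2\,OPT/m$, so $L_1\le b_1\lambda_1\le OPT/K^2$. By (F3) and (F1), each unit left open is worth at most $p_1\le OPT/b_1\le OPT/M_0$.

\medskip\noindent\textbf{Stage 2.}
Let $\Delta_h$ be the largest open worth before the $M_h$-sweep, and let $\Delta_{2J+1}$ be the largest open worth after the last sweep. Put $A_h=M_h\Delta_h$. Then $A_0\le OPT$, and Lemma~\ref{lem:sweep} gives
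\[
A_{h+1}\le\frac{A_h}2+2M_h\,\sigma(\lceil M_h/8\rceil)\le\frac{A_h}2+32\int_{M_h/16}^{M_h/8}\sigma(\lceil z\rceil)\,dz .
\]
The intervals of integration lie in $(0,m]$ and do not overlap, so the integrals sum to at most $OPT$. It follows that $A_h\le33\,OPT$ for every $h$, and that $\sum_hA_h\le66\,OPT$. By Lemma~\ref{lem:sweep}, this stage loses at most $528\,OPT/K^2$. Since $M_{2J+1}=m/16$, all units open from now on are worth at most $\Delta^*=528\,OPT/m$.

\medskip\noindent\textbf{Stages 3 and 4.}
Each round of Stage 3 has $b_t=1$ or $Kb_t\le R_{t-1}$, so it is safe by Lemma~\ref{lem:loss}. Its bundle size is at most $m/K$. By Lemma~\ref{lem:phase}, the stage loses at most $2m\Delta^*/K^2=1056\,OPT/K^2$.

Each of these rounds awards at least a $1/(2K)$ fraction of the remaining items. At most $me^{-2J}\le m/K^2$ items are therefore left for Stage 4, which loses at most $m\Delta^*/K^2=528\,OPT/K^2$.

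\medskip
The four bounds sum to $2113\,OPT/K^2$, and Lemma~\ref{lem:loss} gives the first statement. For the second, let $k$ be large and take the largest $J$ with $112\cdot2^JJ\le k$. Then $K=\Omega(k/\log k)$. Bounded values of $k$ are covered by Theorem~\ref{thm:single}. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge8k$. Every schedule of at most $k$ rounds, with arbitrary bundle sizes and quotas, has $PoA$ at least $1+1/(128k^2)$ for $n=m+1$ agents.
\end{theorem}
\begin{proof}
Let agents $2,\dots,m+1$ have valuation $\min\{x,1\}$, and let every round end in its canonical allocation. At the start of round $t$, at least $b_t$ of these agents hold nothing and have $\rho_i(1)=1$, and none of them has $\rho_i(y)>1$. So agent $1$ receives one item for each $y\le b_t$ with $\rho_1(y)\ge1$. In particular, its award is monotone in $v_1^t$.

First let $v_1(x)=2\min\{x,m\}$, so that $OPT=2m$. If the other agents receive at least $m/(8k)$ items in total, then $sw\le(1-\frac1{16k})OPT$ and we are done. Otherwise agent $1$ receives at least $m/(2k)$ items in some round $t$. Let $c=b_1+\dots+b_{t-1}$. After round $t$, agent $1$ holds at least $c+3m/(8k)$ items. In every round, its valuation is at most $\min\{2x,2m\}$.

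Now put $r=\lfloor m/(8k)\rfloor$ and $H=2m/r$, so that $2\le H\le32k$, and let $v_1(x)=H\min\{x,c+r\}$. At the start of each of the rounds $1,\dots,t$, agent $1$ holds at most $c$ items. Its valuation in these rounds is thus at least $H\min\{x,r\}\ge\min\{2x,2m\}$. By monotonicity it again obtains at least $c+3m/(8k)$ items, and at least $m/(4k)$ of them are worthless to it. Hence $OPT-sw\ge m/(4k)$, while $OPT\le Hm\le32km$. \qed
\end{proof}

\subsection{Suppliers with memory}\label{sec:memory}

Theorem~\ref{thm:lower} does not extend to arbitrary multi-round mechanisms.

\begin{theorem}\label{thm:memory}
Let $0<\varepsilon\le1$ and $m\ge2$. Suppose that items not awarded in the first round are carried over, and that the second rule may depend on the first-round requests. Then there is a deterministic two-round mechanism that, for all $n$ and all concave valuations, has a myopic equilibrium and has $PoA$ at most $1+\varepsilon$.
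\end{theorem}
\begin{proof}
\textbf{Requests.}
Fix a self-delimiting code that is read backwards from the last $1$ of a terminating binary expansion. Every open interval of positive reals then contains numbers carrying any desired finite \emph{label}.

A \emph{plan} consists of a power of two $\delta>0$, an integer $P\ge0$, and two vectors $Z=(a,m,W)$ and $Z'$ in $\mathbb{Z}^3$, where $W\ge2m/\varepsilon$. A request $(x,\tilde v)$ with $\tilde v>0$ is a \emph{proposal} if its label consists of a plan and a \emph{record} $z=(1,o,w)$ of nonnegative integers such that either $o=w=0$, or
\[
o=x,\qquad\delta w\le\tilde v,\qquad Po\le w+2o .
\]
Any other request with $\tilde v>0$ is a \emph{challenge}. This includes all requests with irrational $\tilde v$. A request with $\tilde v=0$ has record $(0,0,0)$.

Given a plan, a record $z$ asserts that its agent's valuation is bounded by $B_z(x)=\delta(w+2o+P(x-o))$. A profile without challenges is \emph{consistent} if it contains a proposal, all proposals have the same plan, $\sum_iz_i=Z$, and $\sum_iiz_i=Z'$. In that case $B_{z_i}(0)\ge0$ for all $i$, and every allocation $X$ satisfies
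\begin{equation}\label{eq:dual}
\sum_iB_{z_i}(X_i)\le\delta(W+2m)\le(1+\varepsilon)\sum_iv_i(o_i).
\end{equation}

\noindent\textbf{The first round.}
\begin{itemize}
\item If there is no challenge, nothing is awarded, with one exception. In a consistent profile with $a=2$, each agent with $o_i\ge1$ receives one item.
\item Suppose that only agent $i$ challenges, with request $(x,\tilde v)$. The challenge is \emph{answered} if there are proposals and they share one plan, the vector $z=Z-\sum_{j\ne i}z_j$ has the form $(1,o,w)$ with $o\ge1$ or $o=w=0$, $Z'-\sum_{j\ne i}jz_j=iz$, and $\tilde v\le B_z(x)$. An answered challenger receives one item if $a=2$ and $o\ge1$, and none otherwise. An unanswered challenger receives two items. The others receive nothing.
\item If several agents challenge, only the one with the smallest $\tilde v$ is served, with two items. Ties are broken by index.
\end{itemize}

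\noindent\textbf{The second round.}
After a consistent profile with $a\ge2$, each agent's holding is raised to $o_i$, again with one exception. If $a=2$ and exactly one agent now reports a positive value, that agent receives all remaining items. After any other profile, all remaining items go to a first-round challenger if there was one, and otherwise to a proposer with the largest $\delta P$, if any.

\medskip\noindent\textbf{Every equilibrium is nearly optimal.}
Call agent $i$ \emph{active} if $v_i(1)>0$. If only one agent is active, it challenges in equilibrium and receives all the items. So assume that at least two are active. Then no equilibrium contains a challenge, since some active agent that receives nothing could win by undercutting another agent's challenge.

Suppose that the first-round profile is consistent. Every active agent proposes, since otherwise its challenge would be unanswered. So $a$ is the number of active agents. An active agent that is not sated after the first round would prefer two items. All its possible challenges must therefore be answered, which gives $v_i\le B_{z_i}$. Inactive agents satisfy this inequality as well. If $a\ge3$, no active agent is sated, and (\ref{eq:dual}) gives $OPT\le(1+\varepsilon)sw$.

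If $a=2$, an unsated agent can secure a total of $o_i$ items by reporting a positive value in the second round. Hence $sw\ge\sum_iv_i(o_i)$. If neither active agent is sated, (\ref{eq:dual}) applies as before. If both are, the outcome is optimal. If $i$ is sated and $j$ is not, then $i$ holds one item and $j$ can secure all the others, so $sw\ge v_i(1)+v_j(m-1)$. Here $OPT$ is the larger of $v_i(1)+v_j(m-1)$ and $v_j(m)$, and $v_j(m)\le(1+\varepsilon)sw$ by (\ref{eq:dual}).

Suppose that the profile is inconsistent. Nothing is awarded, so every possible challenge must be answered and earn nothing. If all proposals had the same plan, the errors $e=Z-\sum_jz_j$ and $e'=Z'-\sum_jjz_j$ would satisfy $e'=ie$ for two different agents $i$. Both would then vanish, contradicting inconsistency.

So two agents $i,j$ propose different plans. No third agent is active, as its challenge would be unanswered. Under $j$'s plan, the answer to $i$'s challenges forces $a=2$ and then $z=(1,0,0)$. Thus $v_i(x)\le\delta_jP_jx$ for all $x$, and $z_j=(1,m,W_j)$. The latter gives $\delta_jP_jm\le\delta_j(W_j+2m)\le(1+\varepsilon)v_j(m)$. The same holds with $i$ and $j$ exchanged. Hence
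\[
OPT\le m\max\{\delta_iP_i,\delta_jP_j\}\le(1+\varepsilon)sw .
\]

\noindent\textbf{An equilibrium exists.}
This is clear if at most one agent is active. Otherwise take an optimal allocation $(o_i)$ of all $m$ items among the active agents. It satisfies $v_i(x)\le v_i(o_i)+\sigma(m)(x-o_i)$ for all $i$ and $x$. Let $\delta$ be the largest power of two not exceeding $\varepsilon\,OPT/(3m)$, and let $P=\lceil\sigma(m)/\delta\rceil$. Put $w_i=\lceil v_i(o_i)/\delta\rceil-1$ if $o_i\ge1$, and $w_i=0$ otherwise.

These records satisfy $v_i\le B_{z_i}$, which at $x=0$ gives $Po_i\le w_i+2o_i$. Also $\sum_iw_i\ge OPT/\delta-m\ge2m/\varepsilon$, and $\delta w_i<v_i(o_i)$ whenever $o_i\ge1$. So the active agents can all submit proposals that form a consistent profile. Any challenge is then answered and leaves the challenger's award unchanged. Any other deviation either preserves the plan and records or makes the profile inconsistent, so it gains nothing. In the second round, it is an equilibrium for all unsated agents to report positive values. \qed
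\end{proof}

The labels in this equilibrium have $O(\log(nm/\varepsilon))$ bits besides the exponent of $\delta$, so no agent has to describe a whole valuation function.

\section{Discussion}

Funding only part of each request lowers the welfare loss of a fixed $k$-round schedule from $1/k$ to $O(\log^2k/k^2)$, and lowers the single-round pure $PoA$ from $2$ to the optimal $4/3$. Three questions remain open. First, Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a factor of order $\log^2k$. Second, our multi-round lower bound covers only quota rules, and other rules with fixed bundles and no memory might do better. Third, we have not treated Bayesian or far-sighted agents. In view of Theorem~\ref{thm:memory}, these seem to be the right settings in which to seek a lower bound for all multi-round mechanisms.

\end{document}
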